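# Ranking and Selection under Many Stochastic Constraints via Mixture Scores

Claude

*Autonomous unpublished manuscript*

Consider selecting the best of $r$ simulated systems, subject to $s$ stochastic constraints, with error probability at most $\delta=e^{-L}$. The SCORE law suggests giving each inferior system $L$ replications divided by its score. We determine what replaces this law when $s$ is large, for independent Gaussian outputs with known variances, the objective variance being common to all systems. The replacement is a *mixture score*, the relative entropy from a system's smoothed constraint gaps to the nearest feasible Gaussian mixture.

The mixture score gives the optimal budget to within a factor $1+o(1)$ under two conditions: $L$ dominates $\log(rs)$ and the iterated logarithm of the budget, and the budget dominates $r$ and the cost of any single system. A sequential algorithm attains this budget without knowing the means. No valid procedure does better once each system's constraint gaps are listed in random order.

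We also show, for every $\delta\le0.05$, that the worst-case cost of rejecting an infeasible system is of order $L+s/\log^3(e+s/L)$ divided by its score. This determines the minimax rate for testing whether a Gaussian mean lies in an orthant, including its logarithmic factor.

**Additional Key Words and Phrases:** constrained simulation optimization; feasibility determination; empirical Bayes

## 1. INTRODUCTION

Stochastically constrained ranking and selection (R&S) seeks the best feasible member of a finite set of systems when both objective and constraints must be estimated by simulation. The constraints can be numerous. A staffing plan may face a service requirement in every period, and an inventory policy may face one for every product.

Pasupathy et al. [2014] showed that the optimal static allocation simplifies when there are many systems. Each inferior system $i$ is summarized by a score $\mathbb S_i$, and its share of the budget is proportional to $1/\mathbb S_i$. For independent normal outputs, the score is half the sum of the squared standardized suboptimality and constraint violations. The associated error exponent suggests that $L/\mathbb S_i$ replications dispose of system $i$ at error level $e^{-L}$.

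That analysis allocates using the true means and keeps the number of constraints fixed. An implementable procedure must also discover which constraints a system violates. In this paper we compute the cost of that discovery.

### 1.1. Overview of Questions Answered

We consider procedures that do not know the means and must control the probability of false selection on every problem. We ask:

Q.1 How many replications does each inferior system require when $s$ may be far larger than $L$?

Q.2 Can one algorithm attain these requirements simultaneously?

Q.3 When does the score give the right answer, and how wrong can it be?

We answer Q.1 in §3 and §4, and Q.2 in §5, under the model and assumptions of §2. The problem still separates across systems, but the linear function $n\mapsto n\mathbb S_i$ gives way to a superlinear function $\psi_i(n)$. This function depends on all the constraint gaps, including those of satisfied constraints. System $i$ needs $\psi_i^{-1}(L)$ replications.

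We answer Q.3 in §6. The score law is recovered when $L\gg s$. When $\log s\ll L\ll s$, two systems with equal scores can have requirements that differ by a factor of order $(s/L)/\log^3(s/L)$, and no larger order is possible.

### 1.2. Competitors

Hunter and Pasupathy [2013] and Pasupathy et al. [2014] optimize static error exponents. Sharp results for sequential procedures, in the style of Garivier and Kaufmann [2016], send $\delta$ to zero with the problem fixed; see Zhu et al. [2026] for a recent constrained formulation. The effect studied here vanishes in both limits. Batur and Kim [2010] give valid feasibility checks for multiple constraints, including checks based on aggregation. Katz-Samuels and Scott [2018] give bounds in terms of distances to the boundary of the feasible region, with a dimension term in the upper bound that is absent from the lower bound.

The closest work is Blanchard et al. [2018], on testing whether a Gaussian mean lies in an orthant. At fixed error level, they bound the squared minimax separation between orders $s/\log^3s$ and $s$. We go beyond this in two ways.

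(i) We obtain the leading constant for each individual list of gaps, within the full selection problem.

(ii) We close their logarithmic gap and find the dependence on $\delta$. Our worst-case lower bound follows their moment-matching argument; the matching test is the new part.

Several tools are borrowed. Treating fixed means as a sample from their empirical distribution goes back to Robbins [1951]. Averaging lower bounds over labelings is standard in best-arm identification [Simchowitz et al. 2017]. The duality in Lemma 3.1(i) is familiar from mixture likelihoods [Lindsay 1983] and safe testing [Grünwald et al. 2024]. Lemma 4.1 follows Han and Niles-Weed [2024] and Liang and Han [2025]. Other debts are noted where they arise.

## 2. PROBLEM SETTING AND FORMULATION

### 2.1. Problem Statement

There are $r\ge2$ systems and $s\ge1$ constraints. A replication of system $i$ returns $s+1$ independent unit-variance normal variables with means $h_i,\theta_{i1},\dots,\theta_{is}$. Here $h_i$ is the objective, and $\theta_{ij}$ is the mean of constraint $j$ minus its threshold, in standard deviation units. All replications are independent.

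System $i$ is feasible if $\boldsymbol\theta_i\le\mathbf0$. A problem is *admissible* if there is a unique feasible system of smallest objective. In the analysis we call that system 1. The scores are

$$\mathbb S_i=\tfrac12(h_i-h_1)_+^2+\tfrac12\sum_{j\le s}(\theta_{ij})_+^2>0,\qquad i\ge2,$$

and we put $\mathbb S_1=\frac12\min_j\theta_{1j}^2$.

A procedure samples adaptively, takes $N_i$ replications of system $i$, and selects a system after $\tau=\sum_iN_i\le\infty$ replications. It is *$\delta$-correct* if, on every admissible problem, it stops with a false selection with probability at most $\delta$.

A procedure tailored to one problem could have the identities of the violated constraints built in. To exclude this, we state lower bounds for the *shuffled problem*, in which the coordinates of each $\boldsymbol\theta_i$ are permuted uniformly at random, independently across systems. Shuffling changes neither the scores nor the best system.

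> **Problem Statement:** Given an admissible problem, find the smallest budget with which a $\delta$-correct procedure can solve its shuffled version, and attain that budget without knowledge of the problem.

### 2.2. Notational Conventions

We write $L=\log(1/\delta)$ and $\Lambda=\log(3s)$. The letters $c,C$ denote positive absolute constants that may change between appearances, and $C_\varepsilon$ depends only on $\varepsilon$. The variable $Z$ is standard normal, $\varphi_a$ is the $N(a,1)$ density, and $p_\pi=\int\varphi_a\,\pi(da)$. Euclidean length is $|\cdot|$, and $\|\cdot\|_4$ is the $L^4$ norm. A test based on a normal vector with identity covariance has *level $\delta$* if it rejects with probability at most $\delta$ whenever all the means are nonpositive.

We use three classical facts.

- **(F1)** For $0\le t\le1$, let $K_t$ be the Markov kernel $x\mapsto\sqrt t\,x+\sqrt{1-t}\,Z$. Then $\mathrm{KL}(\rho K_t\|\varphi_{\sqrt t a})\le t\,\mathrm{KL}(\rho\|\varphi_a)$ for every density $\rho$. This is the entropy-decay form of the Gaussian logarithmic Sobolev inequality [Gross 1975].
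- **(F2)** If $F$ is an integrable $C^1$ function of a standard normal vector, then $\|F-\mathrm EF\|_4\le C\|\,|\nabla F|\,\|_4$ in every dimension [Pisier 1986].
- **(F3)** If $f$ is entire of exponential type at most $R$ and bounded on $\mathbb R$, then $\sup_{\mathbb R}|f^{(m)}|\le R^m\sup_{\mathbb R}|f|$. This is Bernstein's inequality [Boas 1954].

### 2.3. Assumptions

Limits refer to a sequence of admissible problems in which $r$, $s$, $\delta$ and the means may all vary. The sample sizes $n_i^*$ and their sum $t^*$ are defined in (2) below.

**ASSUMPTION 1.** *We have $\log(rs)=o(L)$ and $\log\log t^*=o(L)$.*

**ASSUMPTION 2.** *We have $\mathbb S_1>0$ and $r+\max_{i\ge2}n_i^*+L/\mathbb S_1=o(t^*)$.*

Assumption 1 allows $r$ and $s$ to be as large as $e^{o(L)}$. Assumption 2 expresses the many-systems limit: rounding, any one inferior system, and the feasibility check of the best system each cost a negligible part of the budget. These assumptions apply only where invoked.

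## 3. CHARACTERIZATION OF THE OPTIMAL BUDGET

Let $f$ be a finite nonnegative combination of normal densities. Define

$$D(f)=\inf_\pi\int f\log\frac f{p_\pi},\qquad \Psi(\boldsymbol\mu)=D\Big(\sum_j\varphi_{\mu_j}\Big),\tag{1}$$

where $\pi$ ranges over measures on $(-\infty,0]$ of total mass $\int f$, and $D(0)=0$. Thus $\Psi\ge0$ measures how far the histogram of a system's constraint estimates is from any histogram that feasible constraints could produce.

For $i\ge2$ and real $n>0$, define the *mixture score* $\psi_i$ and the associated budget by

$$\psi_i(n)=\tfrac n2(h_i-h_1)_+^2+\Psi(\sqrt n\,\boldsymbol\theta_i),\qquad n_i^*=\inf\{n:\psi_i(n)\ge L\},\qquad t^*=\sum_{i\ge2}n_i^*.\tag{2}$$

Call a measurable function $v\ge0$ a *witness* if $\mathrm Ev(a+Z)\le1$ for every $a\le0$.

**LEMMA 3.1.** *The following statements hold, with $\boldsymbol\mu\in\mathbb R^s$.*

*(i) The infimum in (1) is attained at some $\pi$. Moreover, $D(f)=\max_v\int f\log v$ over witnesses, and for $f\ne0$ the function $v=f/p_\pi$ is a maximizer.*

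*(ii) $D$ is subadditive, and $D(\sum_jw_j\varphi_{\mu_j})\le\frac12\sum_jw_j(\mu_j)_+^2$. In particular, deleting nonpositive coordinates cannot decrease $\Psi$.*

*(iii) $\Psi(\sqrt t\,\boldsymbol\mu)\le t\,\Psi(\boldsymbol\mu)$ for $0\le t\le1$.*

*(iv) $\Psi(\boldsymbol\mu)\ge\frac12\max_j(\mu_j)_+^2-\Lambda$, and $\Psi(\boldsymbol\mu)\ge\frac{1-\eta}2|\boldsymbol\mu_+|^2-\frac s2\log\frac1\eta$ for $0<\eta<1$.*

PROOF. See Appendix A. □

By (ii) and (iv), $0<n_i^*<\infty$. By (iii), $\psi_i(n)/n$ is nondecreasing, so

$$\psi_i(xn_i^*)\le xL\quad(0<x<1),\qquad\psi_i(xn_i^*)\ge xL\quad(x>1).\tag{3}$$

The next lemma shows that the evidence collected by the optimal witness concentrates around $\Psi$.

**LEMMA 3.2.** *Let $\boldsymbol\mu$ have at most $s$ coordinates, let $v$ be its optimal witness from Lemma 3.1(i), and let $X_j\sim N(\mu_j,1)$ be independent. Then*

$$\Big\|\sum_j\log v(X_j)-\Psi(\boldsymbol\mu)\Big\|_4^2\le C\Lambda\big(\Psi(\boldsymbol\mu)+\Lambda\big).$$

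PROOF. See Appendix B. □

We can now state the main result.

**THEOREM 3.3.** *Fix $\varepsilon\in(0,1/30]$.*

*(i) Suppose $\Lambda=o(L)$. For any $\delta$-correct procedures applied to the shuffled problems,*

$$\max_{i\ge2}P\{\tau<\infty,\ N_i\le(1-2\varepsilon)n_i^*\}\to0\qquad\text{and}\qquad P\{\tau\ge(1-3\varepsilon)t^*\}\to1.$$

*(ii) There is a constant $L_\varepsilon$ such that Algorithm 1 of §5 is $\delta$-correct whenever $L\ge\max\{L_\varepsilon,\log(rs)\}$. Under Assumptions 1 and 2 it satisfies, uniformly over the orderings of the gaps,*

$$P\{\tau\le(1+18\varepsilon)t^*\}\to1.$$

Since $\varepsilon$ is arbitrary, $t^*$ is the optimal budget to first order. We prove (i) in §4 and (ii) in §5.

The theorem also determines the order of the budget under dependence within systems. Suppose the output covariance matrices are known, have eigenvalues in a fixed interval $[\sigma_-^2,\sigma_+^2]\subset(0,\infty)$, and stay fixed when the means are shuffled. Adding independent normal noise converts covariance $\sigma_-^2I$ into the given one, and the given one into $\sigma_+^2I$. Hence the lower bound holds with $\sigma_-^2t^*$ and the upper bound with $\sigma_+^2t^*$.

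## 4. A LOWER BOUND ON THE ALLOCATION TO EACH SYSTEM

Shuffled coordinates are dependent, whereas (1) compares one-dimensional marginals. The following lemma limits the effect of this dependence.

**LEMMA 4.1.** *Let $\mu_1,\dots,\mu_k$, with $k\le s$, lie in an interval of length $W\ge1$. Let $\bar p=k^{-1}\sum_j\varphi_{\mu_j}$, and let $p^{\rm sh}$ be the joint density of independent $N(\mu_j,1)$ variables listed in random order. Then*

$$\log\int\frac{(p^{\rm sh})^2}{\bar p^{\otimes k}}\le C\big(W\sqrt\Lambda+\Lambda\big).$$

PROOF. See Appendix C. □

Our gaps are unbounded, so Lemma 4.1 does not apply directly. The first step of the next proof removes very slack constraints at the price of a slightly larger sample.

**PROPOSITION 4.2.** *Fix $\varepsilon\in(0,1)$ and suppose $\Lambda=o(L)$. Let $(\mu_0,\boldsymbol\mu)\in\mathbb R^{1+s}$ satisfy*

$$\tfrac12(\mu_0)_+^2+\Psi(\boldsymbol\mu')\le(1-\varepsilon)L,\qquad\boldsymbol\mu'=\boldsymbol\mu/\sqrt{1-\varepsilon}.$$

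*Then the power of a level-$\delta$ test against $(\mu_0,\text{shuffled }\boldsymbol\mu)$ tends to zero, uniformly over tests and over such means.*

PROOF. *Step 1: localization.* Put $b=2\sqrt L$, $\zeta=\sqrt{\varepsilon/(1-\varepsilon)}$ and $J=\{j\ge1:\mu_j\ge-2b/\zeta\}$. By Lemma 3.1(iii) and (iv), eventually $\mu_j\le b$ for all $j$. We claim that eventually

$$\Psi(\boldsymbol\mu_J)\le\Psi(\boldsymbol\mu')+1.\tag{4}$$

Given $X'\sim N(a/\sqrt{1-\varepsilon},1)$ and an independent $Z$, set

$$X=\sqrt{1-\varepsilon}\,X'+\sqrt\varepsilon\,Z,\qquad Y=\sqrt\varepsilon\,X'-\sqrt{1-\varepsilon}\,Z.$$

Then $X\sim N(a,1)$ and $Y\sim N(\zeta a,1)$ are independent. Let $w_j=P\{Y\ge-b\}$ when $a=\mu_j$. We have $w_j\le e^{-2L}$ for $j\notin J$, and $1-w_j\le e^{-2L}$ when $\mu_j>0$.

Let $v$ be an optimal witness for $f=\sum_{j\in J}w_j\varphi_{\mu_j}$, and put $\tilde v=(1-\frac1{2s})v+\frac1{2s}$. By the independence of $X$ and $Y$,

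$$v'(X')=\mathrm E\big[\tilde v(X)\mathbb I\{Y\ge-b\}+\mathbb I\{Y<-b\}\,\big|\,X'\big]$$

defines a witness. Lemma 3.1(i) and Jensen's inequality give

$$\Psi(\boldsymbol\mu')\ge\sum_jw_j\,\mathrm E\log\tilde v(\mu_j+Z)\ge D(f)-\log2-se^{-2L}\log(2s).$$

Lemma 3.1(ii) gives $\Psi(\boldsymbol\mu_J)\le D(f)+2Lse^{-2L}$. Together these prove (4).

*Step 2: change of measure.* Let $\pi$ be the minimizer for $\boldsymbol\mu_J$, normalized to a probability measure. Define a mixture of null distributions as follows. Replace $\mu_0$ by $\min(\mu_0,0)$, place the means outside $J$ at random positions, and fill the remaining positions with independent draws from $\pi$.

Reveal the placement of the means outside $J$, which has the same law under both hypotheses. Let $\mathbf X_J$ be the observations at the remaining positions, and define $\bar p$ and $p^{\rm sh}$ from $\boldsymbol\mu_J$. The log likelihood ratio is

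$$\Big[(\mu_0)_+X_0-\tfrac12(\mu_0)_+^2\Big]+\log\frac{\bar p^{\otimes|J|}}{p_\pi^{\otimes|J|}}(\mathbf X_J)+\log\frac{p^{\rm sh}}{\bar p^{\otimes|J|}}(\mathbf X_J),$$

where the last two terms are absent if $J$ is empty.

Under the alternative, the first term is $\frac12(\mu_0)_+^2+o_P(L)$. The second is symmetric in the observations, so Lemma 3.2 shows that it is $\Psi(\boldsymbol\mu_J)+o_P(L)$. The positive part of the third is $o_P(L)$, by Markov's inequality and Lemma 4.1 with $W\le C_\varepsilon\sqrt L$.

By (4), the likelihood ratio therefore exceeds $e^{(1-\varepsilon/2)L}$ with probability $o(1)$. The power is at most $o(1)+\delta e^{(1-\varepsilon/2)L}=o(1)$. All the estimates are uniform. □

PROOF OF THEOREM 3.3(i). Fix $i\ge2$ and let $n=\lfloor(1-2\varepsilon)n_i^*\rfloor$. Let $\mathcal A$ be the event that the procedure stops, selects system 1, and has $N_i\le n$.

If system $i$ is replaced by a feasible system with objective below $h_1$, then $P(\mathcal A)\le\delta$, however the other systems are shuffled. The event involves at most $n$ replications of system $i$, so by continuity the bound also holds with objective equal to $h_1$.

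If $n=0$, it follows that $P(\mathcal A)\le\delta$ on the shuffled problem too. Otherwise, average over the other systems and use sufficiency. The event $\mathcal A$ then defines a level-$\delta$ test for a normal vector with mean $\sqrt n\,(h_i-h_1,\boldsymbol\theta_i)$. By (3), $\psi_i(n/(1-\varepsilon))\le(1-\varepsilon)L$. Proposition 4.2 gives $P(\mathcal A)\to0$ on the shuffled problem, uniformly in $i$. False selection has probability at most $\delta\to0$, so the first assertion follows.

Consequently $\mathrm E\sum_{i\ge2}n_i^*\,\mathbb I\{\tau<\infty,\ N_i\le(1-2\varepsilon)n_i^*\}=o(t^*)$. Markov's inequality gives the second assertion. □

## 5. A SEQUENTIAL ALGORITHM

### 5.1. Estimating the Mixture Score

Sampling proceeds through levels $k=1,2,\dots$, with

$$m_1=\lceil1/\varepsilon\rceil,\qquad m_{k+1}=\lceil(1+\varepsilon)m_k\rceil\le(1+2\varepsilon)m_k,\qquad\lambda_k=\log(8k^2/\delta).$$

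A system $i$ at level $k$ has $n=m_k$ replications, with sample means $\bar H_i$ and $\bar G_{ij}$ estimating $h_i$ and $\theta_{ij}$. Its first $n'=\lceil\varepsilon n\rceil\le2\varepsilon n$ replications form a pilot.

For constraint $j$, let $Y_j$ be the pilot sum divided by $\sqrt{n'}$, and let $X_j$ be the remaining sum divided by $\sqrt{n-n'}$. Retain the constraints in $J=\{j:Y_j\ge-2\sqrt{\lambda_k}\}$. Let $\hat f$ be the sum over $j\in J$ of the $N(\sqrt{1-\varepsilon}\,X_j,\varepsilon)$ densities, and set

$$\hat\Psi_i=D(\hat f).$$

This is the value of a convex program. For $u>0$, define the lower bound

$$B_i(u)=\begin{cases}\bar H_i-\sqrt{2(u\lambda_k-\hat\Psi_i)/n}&\text{if }\hat\Psi_i<u\lambda_k,\\+\infty&\text{otherwise.}\end{cases}$$

Algorithm 1 samples optimistically, as upper-confidence-bound methods do [Jamieson et al. 2014]. Evidence of infeasibility raises a system's lower bound.

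> **Algorithm 1.** Input: $\delta$ and $\varepsilon$. Put $u_0=1+3\varepsilon$ and $u_1=1+4\varepsilon$.
>
> 1. Bring every system to level 1.
> 2. Let $b$ minimize $B_i(u_1)$ over $i$, let $k$ be its level, and put $\rho=2\sqrt{\lambda_k/m_k}$.
> 3. If $\bar G_{bj}+\rho\le0$ for all $j$, and $\bar H_b+\rho<B_i(u_0)$ for all $i\ne b$, stop and select $b$.
> 4. Otherwise advance $b$ by one level and return to step 2.

### 5.2. Correctness and Budget

Generate all replications in advance, so that the statistics are defined at every level. Put $V_i=\frac n2(\bar H_i-h_1)_+^2+\hat\Psi_i$. Then

$$B_i(u)<h_1\iff V_i<u\lambda_k.\tag{5}$$

Let $\mathcal E$ be the event that, for every system and level, each of $Y_j$, $X_j$, $\sqrt n\,\bar G_{ij}$ and $\sqrt n\,\bar H_i$ is within $2\sqrt{\lambda_k}$ of its mean. If $L\ge\log(rs)$, then

$$P(\mathcal E^c)\le4rs\sum_ke^{-2\lambda_k}\le\delta/4.$$

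The next lemma shows that optimizing over all witnesses inflates the rejection threshold only slightly.

**LEMMA 5.1.** *There is $L_\varepsilon$ such that, if $L\ge\max\{L_\varepsilon,\log s\}$, then $P\{\mathcal E,\ V_1\ge u_0\lambda_k\}\le e^{-\lambda_k}$ at every level $k$.*

PROOF. See Appendix D. □

PROOF OF THEOREM 3.3(ii). *Correctness.* Let $\mathcal F$ be the event that $\mathcal E$ holds and $V_1<u_0\lambda_k$ at every level. By Lemma 5.1, $P(\mathcal F)\ge1-\delta/2$. On $\mathcal F$, (5) gives $B_1(u_1)\le B_1(u_0)<h_1$ throughout. If $b\ne1$ were selected on $\mathcal F$, it would be feasible and satisfy $h_b\le\bar H_b+\rho<B_1(u_0)<h_1$, which is impossible.

*Allocations to inferior systems.* We now work far enough along the sequence of problems. Assumption 1 gives $\lambda_k\le(1+\varepsilon)L$ whenever $m_k\le t^*$. Also $\lambda_k/m_k$ is nonincreasing, since $\lambda_{k+1}-\lambda_k\le2\log2\le\varepsilon L$.

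For $i\ge2$, let $M_i$ be the first $m_k$ at which $V_i\ge u_1\lambda_k$. On $\mathcal F$, (5) shows that system $i$ is never advanced beyond that level, so $N_i\le M_i$.

Let $\bar n_i$ be the first $m_k\ge(1+12\varepsilon)n_i^*$. Then

$$\bar n_i\le(1+15\varepsilon)n_i^*+m_1=o(t^*),$$

uniformly in $i$. Consider a level with $n=m_k\ge\bar n_i$, so that $\lambda_k\le(1+\varepsilon)Ln/\bar n_i$.

Condition on pilot values $(Y_j)$ that retain every violated constraint, as they do on $\mathcal E$. Put $\boldsymbol\mu=\sqrt{(1-\varepsilon)(n-n')}\,\boldsymbol\theta_{i,J}$ and $\mu_0=\sqrt n\,(h_i-h_1)_+$. Lemma 3.1(ii), Lemma 3.1(iii) and (3) give

$$y:=\tfrac12\mu_0^2+\Psi(\boldsymbol\mu)\ge\psi_i((1-3\varepsilon)n)\ge(1-3\varepsilon)(1+12\varepsilon)\frac{Ln}{\bar n_i}.$$

For $\varepsilon\le1/30$, this implies $(1-\varepsilon)y\ge u_1\lambda_k$.

Let $v$ be the optimal witness for $\boldsymbol\mu$. With fresh standard normals $Z_j$, the variables $U_j=\sqrt{1-\varepsilon}\,X_j+\sqrt\varepsilon\,Z_j$ are independent $N(\mu_j,1)$. Convexity of $x\mapsto x_+^2$ and Lemma 3.1(i) give

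$$V_i\ge\tfrac12\mu_0^2+\mu_0\sqrt n\,(\bar H_i-h_i)+\mathrm E\Big[\sum_{j\in J}\log v(U_j)\,\Big|\,\mathbf X\Big].$$

The right side has mean $y$. By Lemma 3.2 and conditional Jensen, its fourth central moment is at most $C\Lambda^2y^2$. Therefore

$$P\{\mathcal E,\ V_i<u_1\lambda_k\}\le C_\varepsilon(\Lambda/L)^2(\bar n_i/m_k)^2.$$

Multiplying by $m_{k+1}-m_k$ and summing over these levels yields

$$\mathrm E\big[(M_i-\bar n_i)_+\mathbb I_{\mathcal E}\big]\le C_\varepsilon(\Lambda/L)^2\,\bar n_i.$$

By Assumption 2 and Markov's inequality,

$$\sum_{i\ge2}M_i\le(1+15\varepsilon)t^*+o_P(t^*),\qquad M:=\max_{i\ge2}M_i=o_P(t^*).\tag{6}$$

*Allocation to the best system.* Suppose $\mathcal F$ holds and step 2 chooses system 1 at the first level with $m_k\ge\varepsilon t^*$. At that level, $m_k\le2\varepsilon t^*$ and $\rho^2\le8L/(\varepsilon t^*)$. Assumption 2 gives $2\rho\le\min_j|\theta_{1j}|$, so the feasibility check passes.

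For $i\ge2$, the choice in step 2 implies $B_i(u_1)\ge B_1(u_1)\ge\bar H_1-\rho$. From the definition of $B_i$, either $B_i(u_0)=\infty$ or

$$B_i(u_0)-B_i(u_1)\ge\tfrac\varepsilon2\sqrt{L/M}.$$

By (6), the right side exceeds $2\rho$ with probability tending to one, and then the algorithm stops. Thus $N_1\le2\varepsilon t^*$ with probability tending to one. Adding (6) completes the proof. □

## 6. COMPARISON WITH THE SCORE ALLOCATION

We now ask what the ordinary score alone says about the budget. Define

$$\kappa=L+\frac s{\log^3(e+s/L)}.$$

The following theorem does not use Assumptions 1 and 2.

**THEOREM 6.1.** *Let $\delta\le0.05$.*

*(i) For $\mathbf X\sim N(\boldsymbol\mu,I_s)$, some level-$\delta$ test has power at least $1-\delta$ whenever $|\boldsymbol\mu_+|^2\ge C\kappa$. No level-$\delta$ test has power at least $1/2$ at every $\boldsymbol\mu$ with $|\boldsymbol\mu_+|^2\ge c\kappa$.*

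*(ii) Given $S_2,\dots,S_r>0$ and a $\delta$-correct procedure, there is an admissible problem with $\mathbb S_i\in[S_i,2S_i]$ for $i\ge2$ on which $\mathrm E\tau\ge c\kappa\sum_{i\ge2}1/S_i$.*

*(iii) Every inferior system satisfies $L\le\mathbb S_in_i^*\le C\kappa$. The lower bound is attained. If $L\ge C\Lambda$, the upper bound is attained within an absolute factor. If $L/s\to\infty$, then $\mathbb S_in_i^*/L\to1$ uniformly over systems.*

PROOF. *An explicit witness.* We approximate by a band-limited function and estimate that function without bias, an idea used by Lepski et al. [1999]. For $R\ge1$, take the limiting Chebyshev function of van der Maas [1954],

$$F(a)=\cosh\big(R\sqrt{a(R-a)}\big).$$

It is entire of exponential type $R$. On the real line, $-1\le F\le e^{R^2/2}$, and $|F|\le1$ outside $[0,R]$. Since $\cosh x\ge x^4/24$, we have $F(a)\ge R^6a^2/96$ on $[0,R/2]$.

Put

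$$g=\sum_{m\ge0}\frac{(-1/2)^m}{m!}F^{(2m)},\qquad q(x)=R^6x^2\,\mathbb I\{x\ge R/2\}.$$

By (F3), $|g|\le e^{R^2}$. Taylor expansion gives $\mathrm EF^{(2m)}(a+Z)=\sum_lF^{(2m+2l)}(a)/(2^ll!)$. The resulting double series converges absolutely by (F3), and the binomial theorem yields $\mathrm Eg(a+Z)=F(a)$.

Let $\beta=c_0e^{-2R^2}$, where the absolute constant $c_0\le1/2$ is small enough that $\beta R^8\le1/8$ for all $R\ge1$. Write $\mathrm E_a$ for expectation under $N(a,1)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathrm E_ae^{\pm2\beta g}\le\exp\{2\beta(\pm F(a)+1)\}.\tag{7}$$

For $a\le0$, monotonicity of $q$ gives

$$\mathrm E_ae^{2\beta q}\le1+2\beta R^6\,\mathrm E\big[Z^2e^{Z^2/4}\mathbb I\{Z\ge R/2\}\big]\le e^{C\beta}.\tag{8}$$

For $a\ge R/2$, put $y=\beta R^6a^2$. Then

$$\mathrm E_ae^{-2\beta q}\le e^{-cy}.\tag{9}$$

Indeed, the left side is at most $(1+e^{-2y})/2$, which suffices when $y\le3$. When $y>3$ we have $a\ge R$, and the left side is at most $e^{-a^2/8}+e^{-y/2}\le2e^{-y/2}\le e^{-y/4}$.

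By (7), (8) and Cauchy–Schwarz, $v=\exp\{\beta(g+q-C_1)\}$ is a witness for some absolute constant $C_1$. Use (7) with $q\ge0$ when $a\le R/2$, and with (9) otherwise, to obtain

$$\mathrm E_a[1/v]\le\exp\{\beta(C-cR^6a_+^2)\}\qquad\text{for all }a.$$

Choose $R^2=\max\{1,\frac12\log(s/L)\}$, so that $(s+L/\beta)/R^6\le C\kappa$. For $|\boldsymbol\mu_+|^2\ge C\kappa$, we obtain

$$\mathrm E\prod_jv(X_j)^{-1}\le\delta^2.$$

By Markov's inequality, the test that rejects when $\prod_jv(X_j)\ge1/\delta$ has both error probabilities at most $\delta$. This proves the first half of (i). Jensen's inequality also gives

$$|\boldsymbol\mu_+|^2\ge C\kappa\ \Longrightarrow\ \Psi(\boldsymbol\mu)\ge L.\tag{10}$$

*A difficult configuration.* Let $k=\lceil\log(e+20s/L)\rceil$, $B=\sqrt k/10$ and $a=B/(4k^2)$. Let $x_0,\dots,x_k$ be the extrema of the Chebyshev polynomial $T_k$, mapped to $[-B,0]$. Let $l_m$ be the values at $a$ of the corresponding Lagrange basis polynomials. Their signs alternate, so

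$$\sum_ml_m=1,\qquad\sum_m|l_m|=T_k(1+2a/B)\le\cosh1.$$

Let $\pi_0$ have masses proportional to $(l_m)_+$ at $x_m$. Let $\pi_1$ have masses proportional to $(-l_m)_+$ at $x_m$ and to $1$ at $a$. These probability measures share their first $k$ moments, and $\pi_1\{a\}\ge1/2$.

Translate both measures so that $\pi_0$ has mean zero. Their supports then lie in $[-2B,2B]$, and Jensen's inequality gives $p_{\pi_0}\ge e^{-B^2/2}\varphi_0$. Expanding in Hermite polynomials yields the translation-invariant bound

$$\chi^2(p_{\pi_1}\|p_{\pi_0})\le e^{B^2/2}\sum_{m>k}\frac{4(2B)^{2m}}{m!}\le e^{-k}\le\frac L{20s}.\tag{11}$$

Return to the untranslated measures. Let $\Pi$ be $\pi_1^{\otimes s}$ conditioned on at least half the coordinates being equal to $a$. This event has probability at least $1/2$. By (11) and Cauchy–Schwarz, every level-$\delta$ test has $\Pi$-average power at most

$$2(\delta e^{L/20})^{1/2}=2\delta^{19/40}<0.49.$$

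Under $\Pi$, we have $\frac12|\boldsymbol\mu_+|^2\in[\gamma,2\gamma]$ with $\gamma=s/(6400k^3)$.

The point mass at $(\sqrt{L/20},0,\dots,0)$ obeys the same power bound, with $\gamma=L/40$. Use whichever law has the larger $\gamma$, so that $\gamma\ge c\kappa$. This completes (i).

*Proof of part (ii).* Make system 1 feasible, and set $h_i=h_1-1$ for $i\ge2$. Put $n_i=\gamma/S_i$, and draw the vectors $\sqrt{n_i}\,\boldsymbol\theta_i$ independently from the law just chosen. Then $\mathbb S_i\in[S_i,2S_i]$.

One observation of $N(\sqrt{n_i}\,\boldsymbol\theta_i,I_s)$ suffices to simulate $\lfloor n_i\rfloor$ replications of system $i$. As in §4, selecting system 1 with $N_i\le n_i$ therefore defines a level-$\delta$ test, and so has average probability at most $0.49$. If $\tau=\infty$ with positive probability, there is nothing to prove. Otherwise $P\{N_i>n_i\}\ge0.46$. Sum over $i$ and choose a problem on which $\mathrm E\tau$ is at least its average.

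*Proof of part (iii).* Lemma 3.1(ii) gives $\psi_i(n)\le n\mathbb S_i$, and hence the lower bound. Equality holds when all coordinates of $\sqrt n\,\boldsymbol\theta_i$ equal some $\alpha>0$, by the witness $e^{\alpha x-\alpha^2/2}$. The upper bound follows from (10), because either the objective or the constraints contribute at least half the score. The limit for $L/s\to\infty$ follows from Lemma 3.1(iv).

Finally, draw $\boldsymbol\mu\sim\pi_1^{\otimes s}$ and put $\bar p=s^{-1}\sum_j\varphi_{\mu_j}$. Since $\mathrm E\bar p=p_{\pi_1}$,

$$\mathrm E\Psi(\boldsymbol\mu)\le s\,\mathrm E\,\mathrm{KL}(\bar p\|p_{\pi_1})+s\,\mathrm{KL}(p_{\pi_1}\|p_{\pi_0}).$$

Bound both relative entropies by $\chi^2$ divergences. The first term is at most $\int\sup_{x\in[-B,a]}\varphi_x\le1+B$, and the second is at most $L/20$. For $L\ge C\Lambda$, their sum is below $L/2$. Some $\boldsymbol\mu$ with at least half its coordinates equal to $a$ therefore has $\Psi(\boldsymbol\mu)<L$. The system with $\boldsymbol\theta_i=\boldsymbol\mu$ has $n_i^*\ge1$, and so

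$$\mathbb S_in_i^*\ge\max\{L,\ s/(6400k^3)\}\ge c\kappa.\qquad\square$$

*Example 6.2.* A simple configuration already separates the two laws. Let $h_i<h_1$, let $k$ constraints be violated by $\Delta$, and let the others be binding. The score suggests $2L/(k\Delta^2)$ replications. Taking $\pi$ in (1) to be concentrated at zero gives

$$\psi_i(n)\le\frac{k^2}s\big(e^{n\Delta^2}-1\big),\qquad\text{so}\qquad n_i^*\ge\frac{\log(1+Ls/k^2)}{\Delta^2}.$$

For $k$ of order $\sqrt{sL}$, the score underestimates $n_i^*$ by a factor of order at least $\sqrt{s/L}$. Binding constraints add nothing to the score, but they conceal the violated ones.

## 7. CONCLUDING REMARKS

The separation across systems that underlies SCORE survives when constraints are numerous, with the mixture score in place of the score. Under Assumptions 1 and 2, the mixture score gives the leading constant of the optimal budget, and estimating it costs nothing to first order.

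The results have three limitations. The leading constant is proved for independent Gaussian outputs with known variances; under dependence we obtain it only up to the ratio of the covariance bounds. At fixed $\delta$ we have worst-case results but no problem-by-problem formula. Finally, systems are shuffled independently. If many systems violate the same constraints, a procedure that pools information across systems may spend less than $t^*$.

## APPENDIX

## A. PROOF OF LEMMA 3.1

*Part (i).* By homogeneity, assume $\int f=1$. Maximize $\int f\log p_\pi$ over subprobability measures on $(-\infty,0]$. This set is vaguely compact, $p_\pi(x)$ is vaguely continuous in $\pi$, and $\log p_\pi\le0$. Fatou's lemma gives a maximizer $\pi$. Its value is finite, by comparison with a point mass. Its mass is one, since otherwise rescaling would improve it.

Put $v=f/p_\pi$. For $a\le0$ and $0<\eta<1$, optimality gives

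$$\int f\,\frac{\log(1+\eta(\varphi_a/p_\pi-1))}\eta\le0.$$

Letting $\eta\downarrow0$, monotone convergence yields $\int\varphi_av\le1$. Thus $v$ is a witness, and $\int f\log v=D(f)$. Any witness $w$ satisfies

$$\int f\log(w/v)\le\log\int wp_\pi\le0.$$

*Part (ii).* Subadditivity follows from the log-sum inequality. For a single component $\varphi_a$, use a point mass at $\min(a,0)$.

*Part (iii).* Take $f=s^{-1}\sum_j\varphi_{\mu_j}$, with $\pi$ and $v$ as above. The integrals $\int\varphi_av$ are at most one and have $\pi$-average one. Hence $\rho_a=\varphi_av$ is a probability density for $\pi$-almost every $a$. Moreover,

$$\int\rho_a\,\pi(da)=f,\qquad\int\mathrm{KL}(\rho_a\|\varphi_a)\,\pi(da)=\int f\log v=D(f).$$

Joint convexity of relative entropy and (F1) give

$$D(fK_t)\le\int\mathrm{KL}(\rho_aK_t\|\varphi_{\sqrt t a})\,\pi(da)\le tD(f).$$

Since $fK_t=s^{-1}\sum_j\varphi_{\sqrt t\mu_j}$, the assertion follows.

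*Part (iv).* With $a=\max_j(\mu_j)_+$, the witness $1-s^{-1}+s^{-1}e^{ax-a^2/2}$ gives $\Psi\ge a^2/2-\log s-1$. For the second bound, use the witness $\sqrt\eta\,e^{(1-\eta)x_+^2/2}$ and the inequality $\mathrm E(\mu+Z)_+^2\ge\mu_+^2$. □

## B. PROOF OF LEMMA 3.2

Write $\ell=\log v=\log(p/q)$. Here $p$ is the average of the $\varphi_{\mu_j}$, and $q$ is a probability mixture of unit-variance normal densities. The function $\ell$ is smooth with at most quadratic growth. With $\phi(u)=e^{-u}-1+u\ge0$,

$$\sum_j\mathrm E\,\phi(\ell(X_j))=\Psi(\boldsymbol\mu)=:\Psi.$$

Let $\chi(u)$ equal $0$ for $u\le0$, $u^2/2$ for $0\le u\le1$, and $u-\frac12$ for $u\ge1$. Put $\xi(u)=u-\chi(u)$. Checking the three ranges shows that

$$\xi^2+\xi^4+\chi\le C\phi,\qquad\chi'(u)^2(1+u_+)\le4\chi(u).\tag{12}$$

By independence, the fourth central moment of $\sum_j\xi(\ell(X_j))$ is at most $C(\Psi^2+\Psi)$.

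It remains to treat $F=\sum_j\chi(\ell(X_j))$, for which $\mathrm EF\le C\Psi$. Jensen's inequality under the posterior law of the mixing variable $a$ gives the standard bound [Jiang and Zhang 2009]

$$(q'/q)^2(x)\le\mathrm E[(a-x)^2\mid x]\le2\log\mathrm E\big[e^{(a-x)^2/2}\mid x\big]=-2\log\big(\sqrt{2\pi}\,q(x)\big).$$

The same bound holds for $p$. Write $X_j=\mu_j+Z_j$ and use $p\ge\varphi_{\mu_j}/s$ to obtain

$$\ell'(X_j)^2\le8\log s+4Z_j^2+4\ell(X_j).$$

By (12), $|\nabla F|^2\le C(\Lambda+\max_jZ_j^2)F$. Since $\|\max_jZ_j^2\|_4\le C\Lambda$, (F2) and Cauchy–Schwarz give

$$\|F-\mathrm EF\|_4^2\le C\Lambda\|F\|_4\le C\Lambda\big(\Psi+\|F-\mathrm EF\|_4\big).$$

Solving this quadratic inequality gives $\|F-\mathrm EF\|_4^2\le C\Lambda(\Psi+\Lambda)$. The triangle inequality completes the proof. □

## C. PROOF OF LEMMA 4.1

Let $A_{jl}=\int\varphi_{\mu_j}\varphi_{\mu_l}/(k\bar p)$. This matrix is positive semidefinite and doubly stochastic, with eigenvalues $1=a_1\ge\dots\ge a_k\ge0$. Also

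$$\operatorname{tr}A\le\int\max_j\varphi_{\mu_j}\le1+W.$$

Expanding the square shows that the integral in the lemma is $\mathcal I=(k^k/k!)\operatorname{per}A$.

By Wick's formula, $\operatorname{per}A=\mathrm E\prod_j|z_j|^2$ for a circular complex Gaussian vector $\mathbf z$ with covariance $A$. The arithmetic–geometric mean inequality gives $\mathcal I\le\mathrm E|\mathbf z|^{2k}/k!$. With $x=k/(k+1)$,

$$\mathcal I\le x^{-k}\,\mathrm Ee^{x|\mathbf z|^2}\le e\prod_m(1-xa_m)^{-1}.\tag{13}$$

To bound the eigenvalues, divide the interval into $m$ cells of equal length. Let $\mathbf y\in\mathbb R^k$ sum to zero over the indices of each cell, and put $\hat y=\sum_jy_j\varphi_{\mu_j}/(k\bar p)$. Then

$$\mathbf y^T(I-A)\mathbf y=\sum_j\int\varphi_{\mu_j}(y_j-\hat y)^2\ge2\varphi_0\Big(1+\frac W{2m}\Big)|\mathbf y|^2.$$

For the inequality, integrate only within distance one of each cell's center, and use $\sum_{j\in\rm cell}(y_j-\hat y)^2\ge\sum_{j\in\rm cell}y_j^2$.

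These vectors form a subspace of codimension at most $m$. The min–max principle therefore gives

$$-\log(1-a_{m+1})\le2+(W/m)^2.$$

Every factor in (13) is also at most $k+1$. The factors $(1-xa_{m+1})^{-1}$ with $0\le m\le W$ thus contribute at most

$$\Lambda+\sum_{1\le m\le W}\min\{\Lambda,\ 2+W^2/m^2\}\le C(\Lambda+W\sqrt\Lambda)$$

to $\log\mathcal I$. For $m>W$ we have $a_{m+1}\le1-e^{-3}$, so the remaining factors contribute at most $e^3\operatorname{tr}A\le CW$. □

## D. PROOF OF LEMMA 5.1

Write $\lambda=\lambda_k$ and $b=2\sqrt\lambda$. Condition on pilot values $(Y_j)$ consistent with $\mathcal E$. System 1 is feasible, so every $j\in J$ has $-2b/\sqrt\varepsilon\le\mathrm EX_j\le0$.

On $\mathcal E$, the points $x_j=\sqrt{1-\varepsilon}\,X_j$, $j\in J$, all lie in $I=[-3b/\sqrt\varepsilon,\ b]$. The expected number of these points outside $I$ is at most $se^{-2\lambda}\le1$. The function $\mathrm E\hat f$ is a sum of unit-variance normal densities with nonpositive means. Hence

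$$\hat\Psi_1\le\int\hat f\log(\hat f/\mathrm E\hat f).$$

*Smoothing as random rounding.* We use the layered coupling of Wilson [2000]. Let $\omega$ be a grid with a uniform random offset and spacing $w=2\sqrt\varepsilon\,R$, where $R$ is the length of a standard normal vector in $\mathbb R^3$. Rounding a fixed point to this grid produces an error $\sqrt\varepsilon\,RU$, with $U$ uniform on $[-1,1]$ and independent of $R$. That error is exactly $N(0,\varepsilon)$.

Let $Q_c$ count the $x_j$ in rounding cell $c$, and let $\nu_c$ be its mean for the given grid. Averaging the rounded counts over $\omega$ gives $\hat f$, and averaging their means gives $\mathrm E\hat f$. Put $d(y,\nu)=y\log(y/\nu)-y+\nu$. Joint convexity of relative entropy shows that, on $\mathcal E$,

$$\hat\Psi_1\le\mathrm E_\omega\sum_cd(Q_c,\nu_c)\le1+\mathrm E_\omega F_\omega,\qquad F_\omega=\sum_{c\text{ meeting }I}d(Q_c,\nu_c).\tag{14}$$

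The last sum has $M_\omega\le2+|I|/w$ terms. Since $\mathrm E[1/R]<\infty$, we have $\mathrm E_\omega M_\omega\le C_\varepsilon\sqrt\lambda$.

*A fixed grid.* Independence of the $x_j$ gives, for any $z_c\ge0$,

$$\mathrm E\prod_cz_c^{Q_c}\le\exp\sum_c\nu_c(z_c-1).$$

For each cell meeting $I$, prescribe a side of $\nu_c$ and an integer $l_c\ge0$. Consider the event that every $Q_c$ lies on its prescribed side with $d(Q_c,\nu_c)\ge l_c$. If this event is nonempty, choose $y_c$ on that side with $d(y_c,\nu_c)=l_c$, and take $z_c=y_c/\nu_c$, with $0^0=1$. Markov's inequality bounds the probability of the event by $e^{-\sum_cl_c}$. Summing over sides and integer parts gives

$$\mathrm Ee^{(1-\varepsilon)F_\omega}\le\Big(2\sum_{l\ge0}e^{(1-\varepsilon)(l+1)-l}\Big)^{M_\omega}\le(6/\varepsilon)^{M_\omega}.$$

*Averaging over grids.* Hölder's inequality yields

$$\log\mathrm E\exp\{(1-\varepsilon)\mathrm E_\omega F_\omega\}\le\mathrm E_\omega\log\mathrm Ee^{(1-\varepsilon)F_\omega}\le C_\varepsilon\sqrt\lambda.$$

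The objective term of $V_1$ is independent of the constraints and is distributed as $Z_+^2/2$, with $\mathrm Ee^{(1-\varepsilon)Z_+^2/2}\le\varepsilon^{-1/2}$. By (14) and Markov's inequality,

$$P\{\mathcal E,\ V_1\ge u_0\lambda\}\le\varepsilon^{-1/2}\exp\{1+C_\varepsilon\sqrt\lambda-(1-\varepsilon)(1+3\varepsilon)\lambda\}.$$

Since $(1-\varepsilon)(1+3\varepsilon)\ge1+\varepsilon$, this is at most $e^{-\lambda}$ once $L\ge L_\varepsilon$. □

## REFERENCES

D. Batur and S.-H. Kim. 2010. Finding feasible systems in the presence of constraints on multiple performance measures. *ACM Trans. Model. Comput. Simul.* 20, 3, Article 13.

G. Blanchard, A. Carpentier, and M. Gutzeit. 2018. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics* 12. arXiv:1702.03760.

R. P. Boas. 1954. *Entire Functions*. Academic Press.

A. Garivier and E. Kaufmann. 2016. Optimal best arm identification with fixed confidence. In *Proc. Conference on Learning Theory*.

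L. Gross. 1975. Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97.

P. Grünwald, R. de Heide, and W. Koolen. 2024. Safe testing. *Journal of the Royal Statistical Society B* 86.

Y. Han and J. Niles-Weed. 2024. Approximate independence of permutation mixtures. Preprint.

S. R. Hunter and R. Pasupathy. 2013. Optimal sampling laws for stochastically constrained simulation optimization on finite sets. *INFORMS Journal on Computing* 25, 3, 527–542.

K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck. 2014. lil'UCB: An optimal exploration algorithm for multi-armed bandits. In *Proc. Conference on Learning Theory*.

W. Jiang and C.-H. Zhang. 2009. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* 37.

J. Katz-Samuels and C. Scott. 2018. Feasible arm identification. In *Proc. International Conference on Machine Learning*.

O. Lepski, A. Nemirovski, and V. Spokoiny. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

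Y. Liang and Y. Han. 2025. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. Preprint.

B. G. Lindsay. 1983. The geometry of mixture likelihoods: A general theory. *Annals of Statistics* 11.

R. Pasupathy, S. R. Hunter, N. A. Pujowidianto, L. H. Lee, and C.-H. Chen. 2014. Stochastically constrained ranking and selection via SCORE. *ACM Trans. Model. Comput. Simul.* 25, 1.

G. Pisier. 1986. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

H. Robbins. 1951. Asymptotically subminimax solutions of compound statistical decision problems. In *Proc. Second Berkeley Symposium*.

M. Simchowitz, K. Jamieson, and B. Recht. 2017. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In *Proc. Conference on Learning Theory*.

G. J. van der Maas. 1954. A simplified calculation for Dolph-Tchebycheff arrays. *Journal of Applied Physics* 25.

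D. B. Wilson. 2000. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). *Fields Institute Communications* 26.

T. Zhu, Y. Wu, and Z. Zheng. 2026. Selection of the best policy under fairness constraints for subpopulations. arXiv:2605.09945.
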